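\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eye}{\mathbbm{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ntr}{\mathrm{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks

\begin{document}

\title{Comment on the error overhead of conditional decoupling:
$3\log(1/\eps)$ in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma analyzed deconstruction and conditional erasure by decoupling twice. We
determine how far the dependence on the error can be improved in the worst case.
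Every finite-dimensional tripartite state can be conditionally erased to
trace-norm error $\eps$, without an ancilla, using $3\log(1/\eps)+O(1)$ random
bits above an explicit one-shot entropic cost. We construct states on which that
cost is the conditional mutual information and the coefficient $3$ cannot be
lowered, even for deconstruction with any finite-dimensional ancilla. The same
construction shows that one-way entanglement-assisted state redistribution to
purified distance $\eps$ can require $2\log(1/\eps)-O(1)$ extra qubits, twice the
overhead that suffices for merging or splitting.
\end{abstract}

Sharma \cite{sharma} returns to the deconstruction and conditional erasure
protocols of Berta \emph{et al} \cite{bbmw,bbmw2}, whose optimal rate with an
ancilla is $I(A;R|B)$, and assembles them from two uses of ordinary decoupling:
\begin{itemize}
\item a unitary over $AB$ moves $A$ into a subspace $F$;
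\item random unitaries over $F$ erase what is left.
\end{itemize}
Let the rate exceed the difference of R\'enyi conditional entropies in
\cite[Theorem 2]{sharma} by $\delta$. The best division of $\delta$ between the
two steps gives the error exponent $(\alpha-1)\delta/(6\alpha)$ for
$1<\alpha\le2$, which is at most $\delta/12$. We ask how large this slope can be
made, and whether every protocol has to pay for both steps.

Sharper decoupling theorems are now available \cite{cdg,bcy}. They give slope at
most $1/2$ for each step, and hence at most $1/4$ when inserted in this proof. In
the converse direction, the exponents of catalytic decoupling and of state merging
are known below a critical rate \cite{liyao,bcy}, and trace-distance exponents are
known for particular random ensembles \cite{cglq}. Call a state \emph{flat} if it
and all its marginals are proportional to projectors. On such states the R\'enyi
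entropies equal the von Neumann entropies, and the entropic converses of
\cite{liyao,bcy} place no limit on the exponent above the optimal rate.

We show that the best slope valid for all states is $1/3$. Theorem \ref{thm:up}
attains it without an ancilla. Its main point is that the error of the first step
cancels to leading order if a fresh random map is drawn for each unitary, so that
this step costs $\log(1/\eps)$ bits instead of $2\log(1/\eps)$. Theorem
\ref{thm:low} gives flat states on which no protocol can avoid this cost or share
it with the $2\log(1/\eps)$ bits of the second step. For flat states with $B$
trivial the slope $1/2$ is achievable, so conditioning has a price that the
first-order rate does not show. Theorem \ref{thm:qsr} shows that in purified
distance the worst-case slope is at most $1/4$, and that the error term in the
one-way redistribution protocol of Anshu, Jain and Warsi \cite{ajw} is optimal in
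the worst case.

The lower bound has two antecedents. One is the entropy loss $2\log(1/\eps)$ of
classical extractors, proved by Radhakrishnan and Ta-Shma \cite{rt}. The other is
the use of linearly independent products of Kraus operators by Haagerup and Musat
\cite{hm11} to refute the asymptotic quantum Birkhoff conjecture. Lemma
\ref{lem:amp} is a quantitative form of such independence, and Lemma
\ref{lem:main} shows that the two kinds of obstruction add.

All systems are finite dimensional and logarithms are binary. We write
$X\cdot\sigma\equiv X\sigma X^\dag$, $\psi\equiv\ket\psi\bra\psi$,
$[x]_+\equiv\max\{x,0\}$, and $\pi^A\equiv\eye^A/|A|$. The purified distance is
$\sqrt{1-f^2}$, where $f=\|\sqrt\rho\sqrt\sigma\|_1$. For $0\le s<1<\beta\le\infty$,
let
\[
\bar H_s(A|B)_\rho\equiv\frac1{1-s}\log\max_{\sigma^B}
\Tr\big[\rho^s(\eye\otimes\sigma)^{1-s}\big],\qquad
\widetilde H_\beta(A|B)_\rho\equiv-\min_{\sigma^B}
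\widetilde D_\beta(\rho\|\eye\otimes\sigma),
\]
where $\sigma^B$ ranges over states, $\rho^0$ is the support projector, and
$\widetilde D_\beta$ is the sandwiched R\'enyi divergence. Both entropies are
additive, are nonincreasing in the order, and tend to $H(A|B)_\rho$ as the order
tends to $1$. See \cite{tom} for these facts, and for data processing, pinching
and Uhlmann's theorem.

\begin{definition}[Deconstruction and conditional erasure]
Given $\rho^{ABR}$, choose an ancilla $\theta^{A_0}$, probabilities
$w_1,\dots,w_M$, and unitaries $U_i$ over $GB^n$, where $G\equiv A^nA_0$. Let
\begin{equation}\label{eq:out}
\Upsilon^{GB^nR^n}\equiv\sum_{i=1}^Mw_i\,U_i\cdot
\big[(\rho^{ABR})^{\otimes n}\otimes\theta^{A_0}\big].
\end{equation}
This is a $(\rho,\eps,n)$ deconstruction protocol if, for some channel
$\cR^{B^n\to GB^n}$,
\[
\big\|\Upsilon^{B^nR^n}-(\rho^{BR})^{\otimes n}\big\|_1\le\eps
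\quad\mbox{and}\quad
\big\|\Upsilon^{GB^nR^n}-\cR(\Upsilon^{B^nR^n})\big\|_1\le\eps .
\]
It is a conditional erasure protocol if $\cR$ can be taken to append a fixed state
$\tau^G$. Its {\bf rate} is $(\log M)/n$.
\end{definition}

The model of \cite{sharma} has no ancilla and $w_i=1/M$. We read the supremum over
$\cR$ printed there as the existence of $\cR$, in agreement with the proof there
and with \cite{bbmw}.

\begin{theorem}[Berta \emph{et al}, 2018 \cite{bbmw}]
When an ancilla is allowed, the infimum of the rates at which the error can vanish
as $n\to\infty$ is $I(A;R|B)_\rho$, for either protocol.
\end{theorem}

Our upper bound is as follows.

\begin{theorem}\label{thm:up}
Let $\rho^{ABR}$ be any state, $n\ge1$, $0<\eps\le1$ and
$\alpha,\beta\in(1,\infty]$. A $(\rho,\eps,n)$ conditional erasure protocol with
no ancilla and $M$ equally likely unitaries exists whenever
\begin{equation}\label{eq:up}
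\log M\ge n\Big\{\big[\bar H_{1/\alpha}(A|B)_\rho\big]_+
-\widetilde H_\beta(A|BR)_\rho\Big\}
+\Big(3+\frac2{\alpha-1}+\frac1{\beta-1}\Big)\log\frac{256}\eps .
\end{equation}
\end{theorem}

For $\alpha=\beta$ and a rate $\delta$ above the term in braces, the exponent is
$(\alpha-1)\delta/(3\alpha)$. For a flat state with $H(A|B)_\rho\ge0$, the choice
$\alpha=\beta=\infty$ turns the right side of \eqref{eq:up} into
$nI(A;R|B)_\rho+3\log(1/\eps)+24$.

The proof uses two lemmas. Let $F\subseteq A$ have dimension $K$, and let
$\Gamma^{A\to F}$ have independent centered complex Gaussian entries of variance
$1/K$; see \cite{hsw} for Gaussian ensembles in quantum coding. Then
$\Ex\,\Gamma^\dag\Gamma=\eye$ and $\Ex\,\Gamma\cdot X=\pi^F\otimes\Tr_AX$.

\begin{lemma}\label{lem:bias}
Let $\Pi^{AB}$ be a projector with $\Tr_A\Pi\le\lambda\eye$, where $\lambda\ge1$
and $\lambda/K\le\eta\le1$. Let $\Gamma\Pi=U|\Gamma\Pi|$ be a measurably chosen
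polar decomposition, with $U$ unitary over $AB$. If $\ket\psi^{ABY}$ has norm at
most $1$ and $\Pi\ket\psi=\ket\psi$, then
\[
\Ex\big\|(U-\Gamma)\ket\psi\big\|^2\le\eta,\qquad
\big\|\Ex\,U\cdot\psi-\pi^F\otimes\Tr_A\psi\big\|_1\le8\eta .
\]
\end{lemma}

\begin{proof}
Put $D\equiv\Pi(\Gamma^\dag\Gamma-\eye)\Pi$ and $L_a\equiv(\bra a\otimes\eye^B)\Pi$.
Then $\sum_aL_a^\dag L_a=\Pi$ and $\sum_aL_aL_a^\dag\le\lambda\eye$. Wick's
formula gives
\[
\Ex D^k=\sum_sK^{c(s)-k}\sum_{a_1,\dots,a_k}
L_{a_1}^\dag L_{a_{s(1)}}\cdots L_{a_k}^\dag L_{a_{s(k)}},
\]
where $s$ runs over the permutations of $\{1,\dots,k\}$ without fixed points, and
$c(s)\le k/2$ is the number of cycles.

We bound the inner sum as in \cite{buchholz}. Give each index its own register,
and attach $\bra a$ to its left occurrence and $\ket a$ to its right occurrence.
The sum becomes a product of $2k$ row and column operators. The two operators that
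belong to one index contribute a factor at most $\lambda$ to the norm if $L$
stands to the left of $L^\dag$, and at most $1$ otherwise. The first case occurs
once for each $j$ with $s(j)>j$. This excludes the largest element of every cycle,
so it occurs at most $k-c(s)$ times. Each $s$ therefore contributes at most
$(\lambda/K)^{k-c(s)}\le\eta^{k/2}$, and
\begin{equation}\label{eq:mom}
\Ex D^2\le\eta\eye,\qquad\Ex D^4\le9\eta^2\eye .
\end{equation}

Let $h\equiv|\Gamma\Pi|-\Pi\ge-\Pi$, so that $D=2h+h^2$ and $h^2\le D^2$. We have
$(\Gamma-U)\ket\psi=Uh\ket\psi$, and the first claim follows from \eqref{eq:mom}.
Next,
\begin{equation}\label{eq:expand}
U\cdot\psi-\Gamma\cdot\psi=(Uh)\cdot\psi-Uh\psi\Gamma^\dag-\Gamma\psi hU^\dag .
\end{equation}
Since $\Gamma\Pi=U(\Pi+h)$, we can write $Uh=\frac12\Gamma D-Ur$ with
$r\equiv\frac12(3h^2+h^3)$. From $h\ge-\Pi$ we get $0\le r\le D^2$, and these
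operators commute. Hence
\[
\Ex\|Ur\psi\Gamma^\dag\|_1\le3\eta,\qquad
\big\|\Ex\,\Gamma D\psi\Gamma^\dag\big\|_1
=\big\|(\pi^F\otimes\Tr_A\Pi)(\pi^F\otimes\Tr_A\psi)\big\|_1\le\eta,
\]
where the first bound uses Cauchy--Schwarz and \eqref{eq:mom}, and the equality is
Wick's formula. The expectation of \eqref{eq:expand} thus has trace norm at most
$\eta+2(\eta/2+3\eta)=8\eta$.
\end{proof}

For a random matrix $X$ with independent copies $X_i$, define
$\dev(X)\equiv\Ex\|\frac1M\sum_{i=1}^MX_i-\Ex X\|_1$.

\begin{lemma}\label{lem:sample}
Let $\ket u,\ket v$ be jointly distributed random vectors on $ZE$ with
$\Ex\|\ket u-\ket v\|^2\le\xi$, where $\xi>0$. Suppose that
$\omega\equiv\Tr_E\ket v\bra v$ is supported within the support of a fixed
$\zeta^Z\ge0$ with $\Tr\,\zeta\le1$, and that $\Ex\,\Tr[\omega^2\zeta^{-1}]\le c$.
Then
\[
\dev\big(\Tr_E\ket u\bra u\big)\le4\xi+5\sqrt{c/M}.
\]
\end{lemma}

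\begin{proof}
The functional $\dev$ is subadditive and unchanged by taking adjoints. It obeys
\begin{equation}\label{eq:dev}
\dev(X)\le2\,\Ex\|X\|_1,\qquad
\dev(X)\le\big(\Ex\|\zeta^{-1/2}X\|_2^2/M\big)^{1/2}.
\end{equation}
The second bound holds when the range of $X$ lies in the support of $\zeta$, by
Cauchy--Schwarz and the additivity of variance.

Regard the vectors as matrices $u,v$ from $E$ to $Z$, so that $\omega=vv^\dag$,
and put $e\equiv u-v$. Let $T$ be the spectral projector of $v^\dag\zeta^{-1}v$
for the eigenvalues at most $M\xi$. For $v_0\equiv vT$ and $v_1\equiv v-v_0$,
\[
\|\zeta^{-1/2}v_0\|_\infty^2\le M\xi,\qquad
\Ex\|v_1\|_2^2\le\frac{\Ex\,\Tr[v^\dag v\,v^\dag\zeta^{-1}v]}{M\xi}\le\frac c{M\xi}.
\]
The second bound in \eqref{eq:dev} gives $\dev(vv^\dag)\le\sqrt{c/M}$ and
$\dev(v_0e^\dag)\le\xi$. The first gives $\dev(ee^\dag)\le2\xi$ and
$\dev(v_1e^\dag)\le2\sqrt{c/M}$. Insert these in
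$uu^\dag=vv^\dag+ve^\dag+ev^\dag+ee^\dag$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
By additivity we may take $n=1$. Let $\ket\Psi^{ABRE}$ purify $\rho$, denote the
two entropies in \eqref{eq:up} by $\bar H$ and $\widetilde H$, and set
\[
\eta\equiv\frac\eps{128},\quad
\lambda\equiv2^{1+[\bar H]_+}\eta^{-2/(\alpha-1)},\quad
\nu\equiv2^{-\widetilde H}\eta^{-1/(\beta-1)},\quad
K\equiv\lceil\lambda/\eta\rceil .
\]
Then \eqref{eq:up} implies $M\ge K\nu/\eta^2$. Also $K\nu\ge1$, because
$\bar H\ge H(A|B)\ge H(A|BR)\ge\widetilde H$.

We first find a projector $\Pi^{AB}$ such that
\begin{equation}\label{eq:sm1}
\Tr_A\Pi\le\lambda\eye,\qquad\|(\eye-\Pi)\ket\Psi\|^2\le2\eta^2 .
\end{equation}
For $\alpha=\infty$ take the support projector of $\rho^{AB}$. Otherwise we use
the inequality $\min_{0\le T\le\eye}\Tr[(\eye-T)X+TY]\le\Tr X^sY^{1-s}$, valid for
$X,Y\ge0$ and $0<s<1$ \cite{aud}. Take $s=1/\alpha$, $X=\rho^{AB}$ and
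$Y=\mu\eye\otimes\sigma^B$, with $\mu\equiv2^{-\bar H}\eta^{2\alpha/(\alpha-1)}$.
The right side is at most $\eta^2$ for every state $\sigma^B$. By the minimax
theorem, a single $T$ satisfies
$\Tr[(\eye-T)\rho^{AB}]+\mu\|\Tr_AT\|_\infty\le\eta^2$. Its spectral projector
$\Pi$ for $[1/2,1]$ obeys $\Pi\le2T$ and $\eye-\Pi\le2(\eye-T)$, which gives
\eqref{eq:sm1}.

Next let $\sigma^{BR}$ attain $\widetilde H$, and put $Y\equiv\nu\eye^A\otimes\sigma$.
We find $\ket{\Psi'}$ of norm at most $1$ with
\begin{equation}\label{eq:sm2}
\varrho\equiv\Tr_E\Psi'\le Y,\qquad\|\ket\Psi-\ket{\Psi'}\|^2\le2\eta .
\end{equation}
For $\beta=\infty$ take $\Psi'=\Psi$. Otherwise let $\Delta$ be the positive part
of $\rho-Y$, and let $x\ge y$ be the weights of $\rho$ and $Y$ on its support. If
$\Delta\ne0$, data processing gives
\[
\Tr\,\Delta\le x\le x^\beta y^{1-\beta}\le2^{(\beta-1)\widetilde D_\beta(\rho\|Y)}=\eta .
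\]
Following \cite{dr}, put $\ket{\Psi'}\equiv L\ket\Psi$ for the contraction
$L\equiv Y^{1/2}(Y+\Delta)^{-1/2}$. Since $\rho\le Y+\Delta$, we get
$L\cdot\rho\le Y$ and
\[
1-\mathrm{Re}\,\Tr L\rho\le\Tr(Y+\Delta)-\Tr\,Y^{1/2}(Y+\Delta)^{1/2}\le\Tr\,\Delta .
\]
This proves \eqref{eq:sm2}.

Suppose that $K\le|A|$. Take $U$ from Lemma \ref{lem:bias} and put
$\ket\psi\equiv\Pi\ket\Psi$. Since $\|\Psi-\psi\|_1\le2\sqrt2\,\eta$,
\begin{equation}\label{eq:mean}
\big\|\Ex\,U\cdot\rho-\pi^F\otimes\rho^{BR}\big\|_1\le8\eta+4\sqrt2\,\eta\le14\eta .
\end{equation}
We apply Lemma \ref{lem:sample} to $\ket u=U\ket\Psi$ and
$\ket v=\Gamma\ket{\Psi'}$. Their difference is
\[
U(\ket\Psi-\ket\psi)+(U-\Gamma)\ket\psi+\Gamma(\ket\psi-\ket{\Psi'}),
\]
whose root mean square norm is at most $2\sqrt2\,\eta+(1+\sqrt2)\sqrt\eta$. As
$\eta\le1/128$, we may take $\xi=8\eta$. Put
$\sigma'\equiv(\sigma+\varrho^{BR})/2$ and $\zeta\equiv\pi^F\otimes\sigma'$. Then
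\[
\Ex\,\Tr[\omega^2\zeta^{-1}]
=\Tr\big[(\varrho^{BR})^2\sigma'^{-1}\big]
+K\,\Tr\big[\varrho^2(\eye\otimes\sigma'^{-1})\big]\le2+2K\nu\le4K\nu,
\]
where the equality is Wick's formula, and the first inequality uses
$\varrho^{BR}\le2\sigma'$ and $\varrho\le2\nu\eye\otimes\sigma'$. Hence
$\dev(U\cdot\rho)\le42\eta$. By \eqref{eq:mean}, some $M$ samples of $U$ give
\begin{equation}\label{eq:done}
\big\|\Upsilon^{ABR}-\pi^F\otimes\rho^{BR}\big\|_1\le56\eta\le\eps/2 .
\end{equation}

If $K>|A|$, take $F=A$ and let $U$ be a uniformly random Heisenberg--Weyl unitary
over $A$. The left side of \eqref{eq:mean} is then zero. Lemma \ref{lem:sample}
applies with $\ket v=U\ket{\Psi'}$, $\xi=2\eta$, $\zeta=\pi^A\otimes\sigma$ and
$c=K\nu$, and \eqref{eq:done} holds again. Both conditions of conditional erasure
follow from \eqref{eq:done} by a partial trace and the triangle inequality.
\end{proof}

We now construct the states for the lower bound. Let $q\ge1$, $d\equiv2^q$ and
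$m\equiv d^2-1$. Let $P_0=\eye,P_1,\dots,P_m$ be the Hermitian Pauli strings on
$q$ qubits, and let $\gamma_0,\dots,\gamma_m$ be pairwise anticommuting Hermitian
unitaries. Let $A$ consist of $q$ qubits, let $R$ be the space on which
$Z_k\equiv P_k\otimes\gamma_k$ acts, and put
\[
S^{AR}\equiv\frac1{\sqrt m}\sum_{k=1}^mP_k^A\otimes Z_k^R,\qquad
\Theta\equiv\frac{\eye+S}2 .
\]
The operators $P_k\otimes P_k$ commute, so the summands of $S$ anticommute and
$S^2=\eye$. Both partial traces of $S$ vanish. Thus $\Theta$ is a projector of
rank $d|R|/2$.

Let $\ket{\varphi_q}^{ARW}$ be maximally entangled between the range of $\Theta$
and a system $W$ of dimension $d|R|/2$. Each of $A$, $R$ and $W$ is maximally
mixed, so $\varphi_q$ is flat and $H(A|R)=-H(A|W)=q-1$. We can write
$\ket{\varphi_q}=J\ket\Phi^{A\hat A}$, with $\Phi$ the standard maximally
entangled state and $J^{\hat A\to RW}$ an isometry. The support projector of
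$\varphi_q^{RW}$ is $\Lambda_q\equiv JJ^\dag$.

\begin{definition}[The states $\rho_{p,q}$]
For integers $1\le p\le q$, let $A\equiv A_1A_2$, $R\equiv R_1R_2$, and
\[
\ket{\Psi_{p,q}}^{ABRE}\equiv\ket{\varphi_p}^{A_1R_1B}\otimes\ket{\varphi_q}^{A_2R_2E},
\qquad\rho_{p,q}\equiv\Tr_E\Psi_{p,q}.
\]
\end{definition}

These states are flat, with $H(A|B)=q-p+1>0$, $H(A|BR)=q-p-1$ and $I(A;R|B)=2$.
Randomizing all of $A$ gives zero error at the rate $2(p+q)$.

\begin{theorem}\label{thm:low}
Let $\rho=\rho_{p,2p+1}$ and let $t$ be an integer with $0\le t\le n$. If
$\eps\le2^{-9-2(p+1)t}$, then every $(\rho,\eps,n)$ deconstruction protocol, with
any ancilla, has
\begin{equation}\label{eq:low}
\log M\ge2n+6pt-2 .
\end{equation}
Consequently the following hold for both protocols, with or without an ancilla.
\begin{itemize}
\item[(a)] For $0<\eps\le2^{-13}$, $p=\lfloor(\log(1/\eps)-11)/2\rfloor$ and $n=1$,
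the least possible $M$ satisfies
\[
3\log(1/\eps)-39\le\log M\le3\log(1/\eps)+27 .
\]
\item[(b)] Fix $p$ and $0<\delta<6p$, and let $\eps_n$ be the infimum of the
errors at rates at most $2+\delta$. Then
\[
\frac\delta3\le\liminf_{n\to\infty}\frac{-\log\eps_n}n
\le\limsup_{n\to\infty}\frac{-\log\eps_n}n\le\Big(1+\frac1p\Big)\frac\delta3 .
\]
\end{itemize}
\end{theorem}

Part (b) covers every rate between the conditional mutual information and the
zero-error rate $2+6p$.

In \emph{one-way state redistribution}, Alice holds $A^nB^n$, Bob holds $E^n$, and
they also share an arbitrary state on $A_0E_0$, which need not be returned. Alice
applies a channel $A^nB^nA_0\to B^nQ$ and sends $Q$. Bob applies a channel
$QE^nE_0\to A^nE^n$. The error is the purified distance of the result from
$\Psi^{\otimes n}$.

\begin{theorem}\label{thm:qsr}
Let $\rho=\rho_{p,p}$, let $t$ be an integer with $0\le t\le n$, and let
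$\eps\le2^{-5-(p+1)t}$.
\begin{itemize}
\item[(a)] If the state \eqref{eq:out} is within purified distance $\eps$ of some
$\tau^G\otimes(\rho^{BR})^{\otimes n}$, then $\log M\ge2n+(4p-2)t-2$.
\item[(b)] One-way redistribution of $\Psi_{p,p}^{\otimes n}$ with error at most
$\eps$ requires $\log|Q|\ge n+(2p-1)t-1$.
\end{itemize}
For $0<\eps\le2^{-7}$, $n=t=1$ and $p=\lfloor\log(1/\eps)\rfloor-6$, these bounds
are at least $4\log(1/\eps)-30$ and $2\log(1/\eps)-15$, respectively.
\end{theorem}

The idea of both proofs is that $R$ detects any change in the joint system $RW$,
attenuated by a factor of at most $2d$. A sufficiently accurate protocol therefore
still works when $t$ copies of $B$ and $E$ are counted as part of the reference,
and on those copies it must pay the full price $2\log|A|$.

\begin{lemma}\label{lem:amp}
For any system $Y$ and any Hermitian $X^{RWY}$ with $X=\Lambda_qX\Lambda_q$,
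\[
\|X\|_1\le2^{q+1}\|\Tr_WX\|_1 .
\]
If $X$ has this support property on each of $t$ pairs $RW$, then
$\|X\|_1\le2^{(q+1)t}\|\Tr_{W^t}X\|_1$.
\end{lemma}

\begin{proof}
We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier
\cite{lpp}, with the constant of Haagerup and Musat \cite{hm07}, in the following
form. If $x_k,y_k$ are Hermitian matrices with $\sum_ky_k^2\le\eye$, and $r_k$ are
independent uniform signs, then
\begin{equation}\label{eq:nck}
\sum_k\Tr\,x_ky_k\le\sqrt3\;\Ex\Big\|\sum_kr_kx_k\Big\|_1 .
\end{equation}
Write $X=J\cdot\hat X$ and $X_k\equiv\Tr_{\hat A}[P_k^T\hat X]$. Since
$\varphi_q^{AR}=(\eye+S)/(d|R|)$,
\[
\Tr_WX=\pi^R\otimes X_0+N,\qquad
N\equiv\frac1{|R|\sqrt m}\sum_{k=1}^mZ_k\otimes X_k .
\]
Tracing out $R$ gives $\|X_0\|_1\le\|\Tr_WX\|_1$. Conjugation by
$\gamma_0\gamma_k$ negates the $k$th summand of $N$ and fixes the others. Hence
$\|N\|_1$ is unchanged by any choice of signs. Negating all the summands and using
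the triangle inequality shows that $\|N\|_1\le\|\Tr_WX\|_1$.

Let $O=\sum_{k=0}^mP_k^T\otimes O_k$ be a Hermitian unitary with
$\Tr\,O\hat X=\|X\|_1$. Tracing $O^2=\eye$ over $\hat A$ gives $\sum_kO_k^2=\eye$.
Therefore
\[
\|X\|_1=\sum_{k=0}^m\Tr\,X_kO_k\le\|X_0\|_1+\sqrt{3m}\,\|N\|_1\le2d\,\|\Tr_WX\|_1,
\]
where the first inequality is \eqref{eq:nck} with $x_k=Z_k\otimes X_k/|R|$ and
$y_k=Z_k\otimes O_k$ for $k\ge1$, and the second uses
$1+\sqrt{3m}\le2\sqrt{1+m}$. For $t$ pairs, trace out the copies of $W$ one at a
time.
\end{proof}

The next lemma shows that a recovery map gains little on these states.

\begin{lemma}\label{lem:rigid}
Let $\cR^{W^n\to GW^n}$ be a channel and
$\omega\equiv\cR[(\varphi_q^{RW})^{\otimes n}]$. If
$\Tr[\Lambda_q^{\otimes n}\omega]\ge1-\ell$, then
$\|\omega-\tau^G\otimes(\varphi_q^{RW})^{\otimes n}\|_1\le2\sqrt{2\ell}$ for some
state $\tau^G$.
\end{lemma}

\begin{proof}
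Let $\ntr$ denote the normalized trace and let
$\|T\|_\ntr^2\equiv\ntr\,T^\dag T$. Define $\cK(T)\equiv J^\dag(\eye^R\otimes T^W)J$.
An operator $T^W$ acts on $\ket{\varphi_q}$ as its transpose $T'$ on the range of
$\Theta$. The Pauli coefficients of $\cK(T)$ are therefore
\[
\ntr[P_k^T\cK(T)]=\bra{\varphi_q}P_k^A\otimes T^W\ket{\varphi_q}
=\ntr[\Theta P_k^A\Theta\,T'],
\]
with the last trace normalized on the range of $\Theta$. We have $\Tr_RS=0$,
$\ntr\,Z_jZ_k=\delta_{jk}$, and $\sum_{j\ge1}P_jP_kP_j=-P_k$ for $k\ge1$. It
follows that the operators $\Theta P_k^A\Theta$ are mutually orthogonal, with
squared norm $1$ for $k=0$ and $(1-1/m)/2$ for $k\ge1$. Thus $\cK$ is unital, and
by Bessel's inequality it maps traceless operators to traceless operators with
norm at most $1/\sqrt2$. Both properties pass to $\cK^{\otimes n}$.

Let $T_j$ be Kraus operators of $\Tr_G\circ\cR$, so that $\sum_j\|T_j\|_\ntr^2=1$.
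Then
\[
1-\ell\le\sum_j\|\cK^{\otimes n}(T_j)\|_\ntr^2\le\frac12+\frac12\sum_j|\ntr\,T_j|^2 .
\]
The last sum, which is thus at least $1-2\ell$, is the squared fidelity of
$\Tr_G\circ\cR(\varphi_q^{\otimes n})$ with the pure state $\varphi_q^{\otimes n}$.
By Uhlmann's theorem, $\cR(\varphi_q^{\otimes n})$ is within purified distance
$\sqrt{2\ell}$ of some $\tau^G\otimes\varphi_q^{\otimes n}$. Tracing out $A^n$
gives the claim.
\end{proof}

\begin{lemma}\label{lem:main}
Let $\Upsilon$ be the state \eqref{eq:out} for $\rho=\rho_{p,q}$. Suppose that
$\Tr[\Lambda_p^{\otimes n}\Upsilon^{R_1^nB^n}]\ge1-\ell$, and that states
$\omega^{GB^nR_1^n}$ and $\tau^G$ satisfy
\[
\big\|\Upsilon-\omega\otimes\pi^{R_2^n}\big\|_1\le e_1,\qquad
\big\|\omega-\tau\otimes(\varphi_p^{R_1B})^{\otimes n}\big\|_1\le e_2 .
\]
For an integer $0\le t\le n$, put $a\equiv2^{2+(p+1)t}\sqrt\ell$ and
$b\equiv2^{(q+1)t}e_1+e_2$. If $\sqrt a+b/2\le1/2$, then
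\[
\log M\ge2(n-t)+2(p+q)t-2 .
\]
\end{lemma}

\begin{proof}
Write $\Psi\equiv\Psi_{p,q}^{\otimes n}$, purify the ancilla by $E_0$, and put
\[
\ket{\phi_i}\equiv U_i\ket\Psi\ket\theta,\qquad
\ket\Omega\equiv\sum_{i=1}^M\sqrt{w_i}\,\ket i^X\ket{\phi_i}.
\]
Split $B^n=B'B''$ and $E^n=E'E''$, where $B'$ and $E'$ are the first $t$ copies.
The enlarged reference is $C\equiv R^nB'E'$. Let $Y\equiv E''E_0$, and let
$\chi^{CY}\equiv\Psi^{CE''}\otimes\theta^{E_0}$ be the initial state of $CY$. All
entropies below refer to $\Psi$.

First we show that on average the individual unitaries nearly preserve $\chi$,
although they act on $B'$. Let $\ket{\phi_i'}\equiv\Lambda_p^{\otimes n}\ket{\phi_i}$
have squared norm $1-\ell_i$. Then $\sum_iw_i\ell_i\le\ell$ and
$\|\phi_i-\phi_i'\|_1\le2\sqrt{\ell_i}$. Since $U_i$ does not act on $R^nE^nE_0$,
we have $\Tr_{B'}\phi_i^{CY}=\Tr_{B'}\chi$. Lemma \ref{lem:amp} applies to
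$(\phi_i')^{CY}-\chi$ on the first $t$ pairs $R_1B$, and bounds its trace norm by
$2^{1+(p+1)t}\sqrt{\ell_i}$. The triangle inequality and concavity of the square
root give
\[
\sum_iw_i\|\phi_i^{CY}-\chi\|_1\le a .
\]
By Uhlmann's theorem there are purifications $\ket{\tilde\phi_i}$ of $\chi$, on
the same systems as $\ket{\phi_i}$, with
$\|\ket{\phi_i}-\ket{\tilde\phi_i}\|^2\le\|\phi_i^{CY}-\chi\|_1$. Put
$\ket{\tilde\Omega}\equiv\sum_i\sqrt{w_i}\ket i\ket{\tilde\phi_i}$ and
$w^X\equiv\sum_iw_i\ket i\bra i$. Then
\begin{equation}\label{eq:pinch}
\big\|\ket\Omega-\ket{\tilde\Omega}\big\|\le\sqrt a,\qquad
\tilde\Omega^{CXY}\le M\,w^X\otimes\chi^{CY}
\le M2^{I(C;E'')}\,\Psi^C\otimes w^X\otimes\chi^Y,
\end{equation}
where the first operator inequality is pinching on $X$ and the second holds
because $\Psi$ is flat.

Next we show that $G$ is nearly decoupled from $B''C$. The operator
$\Omega^{GB''C}-\omega\otimes\Psi^{R_2^nE'}$ is supported within $\Lambda_q$ on
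each of the first $t$ pairs $R_2E$. Its partial trace over $E'$ is
$\Upsilon-\omega\otimes\pi^{R_2^n}$. Lemma \ref{lem:amp} and the triangle
inequality give
\[
\big\|\Omega^{GB''C}-\tau^G\otimes\Psi^{B''C}\big\|_1\le b .
\]
By Uhlmann's theorem there is an isometry $V$ from $XY$ to a copy of $A^nE''$ and
a further system $G'$, such that $V\ket\Omega$ has overlap at least $1-b/2$ with
$\ket\Psi\ket\tau^{GG'}$. If $\Pi$ is the support projector of $\Psi^{CA^nE''}$,
then
\begin{equation}\label{eq:pass}
\|\Pi V\ket\Omega\|\ge1-b/2 .
\end{equation}

Finally, flatness gives $\Psi^C\le2^{-H(C)}\eye$ and
$\Tr_C\Pi\le2^{H(C|A^nE'')}\eye$. Hence
$\Tr[\Pi(\Psi^C\otimes\sigma)]\le2^{-I(C;A^nE'')}$ for every state
$\sigma^{A^nE''}$. Combining this with \eqref{eq:pinch} and \eqref{eq:pass},
\[
\frac14\le\big(1-b/2-\sqrt a\big)^2\le\|\Pi V\ket{\tilde\Omega}\|^2
\le M\,2^{-I(A^n;C|E'')}.
\]
Each of the first $t$ copies contributes $I(A;RBE)=2(p+q)$ to $I(A^n;C|E'')$, and
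each of the others contributes $I(A;R|E)=I(A;R|B)=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Here $\rho^{BR}=\varphi_p^{R_1B}\otimes\pi^{R_2}$. The disturbance condition lets
us take $\ell=\eps/2$ in Lemma \ref{lem:main}. For the recovery map $\cR$ of the
protocol, put $\omega\equiv\cR[(\varphi_p^{R_1B})^{\otimes n}]$. The two error
conditions allow $e_1=2\eps$. They also give
$\|\Tr_G\,\omega-(\varphi_p^{R_1B})^{\otimes n}\|_1\le3\eps$, so Lemma
\ref{lem:rigid} allows $e_2=2\sqrt{3\eps}$. With $q=2p+1$ and
$x\equiv2^{2(p+1)t}\eps\le2^{-9}$,
\[
\sqrt a+b/2\le(8x)^{1/4}+x+\sqrt{3x}<1/2 ,
\]
and Lemma \ref{lem:main} yields \eqref{eq:low}.

The lower bound in (a) is \eqref{eq:low} with $n=t=1$. For (b), take
$t=\lfloor(n\delta+2)/(6p)\rfloor+1$, which is at most $n$ for large $n$. A rate
at most $2+\delta$ violates \eqref{eq:low}, so $\eps_n\ge2^{-9-2(p+1)t}$. This
bounds the limit superior. The remaining bounds in (a) and (b) follow from Theorem
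\ref{thm:up} with $\alpha=\beta=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qsr}]
For (a), use Lemma \ref{lem:main} with $q=p$,
$\omega=\tau\otimes(\varphi_p^{R_1B})^{\otimes n}$, $\ell=\eps^2$, $e_1=2\eps$ and
$e_2=0$. For $x\equiv2^{(p+1)t}\eps\le2^{-5}$ we have
$\sqrt a+b/2=2\sqrt x+x<1/2$.

For (b), we use the reduction of \cite{bbmw}. After enlarging $A_0$, the shared
state is pure, and Alice's channel is a unitary over $GB^n$ followed by discarding
$G_1$, where $G=A^nA_0\cong QG_1$. The target is pure, so by Uhlmann's theorem the
final state together with $G_1$ is within purified distance $\eps$ of some
$\tau^{G_1}\otimes\Psi_{p,p}^{\otimes n}$. Bob does not act on $G_1B^nR^n$. Its
state after Alice's unitary is therefore within purified distance $\eps$ of
$\tau^{G_1}\otimes(\rho^{BR})^{\otimes n}$. Following her unitary by the $M=|Q|^2$
Heisenberg--Weyl unitaries over $Q$ produces a state to which (a) applies.
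\end{proof}

\noindent{\bf Remarks}:
\begin{itemize}
\item On $\rho_{p,q}$ the Petz and sandwiched conditional entropies of all orders
agree. By Theorem \ref{thm:low}(b), no choice among them, and no state-dependent
subexponential prefactor, can raise the slope in a general bound like that of
\cite{sharma} above $1/3$.

\item For flat states, \cite{ajw} redistributes with
$\frac n2I(A;R|B)+2\log(1/\eps)+O(1)$ qubits, while merging and splitting need an
overhead of only $\log(1/\eps)+O(1)$ \cite{adj}. The state $\Psi_{p,p}$ is a
product of one merging problem and one splitting problem. Theorem \ref{thm:qsr}(b)
shows that no joint one-way protocol can share their overheads.

\item The positive part in \eqref{eq:up} is absent from \cite[Theorem 2]{sharma},
but conditional erasure without an ancilla needs it. Let $R$ be trivial and $AB$
maximally entangled, so that $I(A;R|B)=0$. Then $\Upsilon$ has rank at most $M$,
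while the eigenvalues of $\tau\otimes\pi^{B^n}$ are at most $|B|^{-n}$. Hence
$M\ge(1-\eps)|B|^n$. The proof in \cite{sharma} would require $|F|<1$ here. That
conditional erasure can need an ancilla was already stated in \cite{bbmw}.

\item The lower bounds are worst-case statements, and the reference in
$\varphi_q$ has dimension exponential in $d^2$. For a fixed $p$ we determine the
exponent only within the factor $1+1/p$. We do not claim that the terms
$2/(\alpha-1)$ and $1/(\beta-1)$ in \eqref{eq:up} are optimal at finite orders.
\end{itemize}

\end{document}
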